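# Necessary and sufficient sequential optimality conditions for tame problems with possibly empty limiting subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $f+\Phi$ under locally Lipschitz constraints in $\mathbb R^n$, where $f$ is locally Lipschitz and $\Phi$ is proper and lower semicontinuous. Under differentiability assumptions, Andreani, Chagas, da Rosa, and Secchin proved that a local minimizer $x^*$ with $\partial\Phi(x^*)=\emptyset$ satisfies an approximate KKT (AKKT) condition along points different from $x^*$. We remove the differentiability assumptions and grade AKKT by the order at which the feasibility and complementarity errors vanish, relative to the distance to $x^*$. Every local minimizer that is not sharp satisfies AKKT of all orders. For tame (globally subanalytic, for instance semialgebraic) data, we prove two further results without any constraint qualification. First, AKKT of order one confines the gradient of a smooth $f$ at $x^*$ to a set of dimension at most $n-1$, whereas all lower orders can hold for every smooth $f$. Second, a sign condition along sufficiently accurate multiplier sequences is necessary and sufficient for local optimality. Such sequences also determine the exact growth constant of each rational order $\kappa\ge1$.

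## 1 Introduction

This paper concerns the problem

$$\min_x\ F(x):=f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=0,\ g(x)\le0. \tag{P}$$

The maps $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ are locally Lipschitz, and $\Phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.).

The limiting subdifferential $\partial\Phi(x^*)$ can be empty at a minimizer $x^*$, and then no KKT multipliers exist. The horizon Fritz–John condition of Guo and Ye [10] still holds, but it does not involve $f$. To recover $f$, Andreani, Chagas, da Rosa, and Secchin [1, Theorem 3] showed that a local minimizer is the limit of an approximate KKT (AKKT) sequence with $x^k\ne x^*$. Their hypothesis is:

**(H1)** $f,h,g$ are $C^1$, $\Phi$ is differentiable on a punctured neighborhood of $x^*$, and $\partial\Phi(x^*)=\emptyset$.

AKKT and its complementary variant were developed for smooth problems in [2, 3]. Versions for l.s.c. objectives, without the requirement $x^k\ne x^*$, are due to Kruger and Mehlitz [12] and to De Marchi, Jia, Kanzow, and Mehlitz [6, Proposition 2.5]. Directional versions for Lipschitz or smooth objectives compare the constraint violation with $\|x^k-x^*\|$; see [4] and also [11].

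For nonconvex problems these conditions are only necessary. Moreover, $f$ may appear in a condition without being restricted by it. In Example 1, H1 holds and there is a single linear constraint. The conditions of [1] and [6] are satisfied there for every smooth $f$, although optimality forces a component of $\nabla f(x^*)$ to vanish.

The requirement $x^k\ne x^*$ offers a remedy, because it provides a scale. We say that AKKT has *order $q$* when the feasibility and complementarity errors are both $o(\|x^k-x^*\|^q)$. Below, *tame* means globally subanalytic. None of our results assumes a constraint qualification (CQ).

- Every local minimizer with $\partial\Phi(x^*)=\emptyset$ satisfies AKKT of order zero, with no differentiability assumption. The same holds for all other local minimizers outside an explicit exceptional class, and every non-sharp local minimizer satisfies AKKT of all orders (Theorem 1). For tame data, both classes are exact (Corollary 2).
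- For tame $\Phi,h,g$ and $f\in C^1$, order one confines $\nabla f(x^*)$ to a set of dimension at most $n-1$ (Theorem 2). This fails if $o(\|x^k-x^*\|)$ is replaced by $O(\|x^k-x^*\|)$.
- For tame $f,\Phi,h,g$, we obtain a sequential multiplier condition that is *equivalent* to local optimality (Theorem 3). Its sufficiency does not need tameness.
- For the same data, we express the growth constant of each rational order $\kappa\ge1$ through multiplier sequences (Theorem 4).

The last two results also cover minimizers such as that of $|x|$, a case left open in [1, Remark 2]. They use the idea of examining points where a subgradient is parallel to $x-x^*$. This is the method of tangencies, by which Pham [14] characterized local minimizers of continuous semialgebraic functions; see [9] for polynomial programs and [8] for related arguments along curves. Applied to (P), that approach calls for the subdifferential of $F$ plus the indicator of the feasible set, which in general has no multiplier representation. Our conditions use only subgradients of the individual data, at points that may be infeasible.

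Section 2 collects tools from variational analysis and tame geometry. Section 3 contains the results and examples, and Section 4 concludes.

**Notation.** We use the Euclidean inner product and norm, and $B[x,r]$ is a closed ball. The componentwise positive part of $z$ is $z_+$. We set $c(x):=(h(x),g(x)_+)$, $\Omega:=\{x\mid c(x)=0\}$, and $I(x):=\{j\mid g_j(x)=0\}$. A point is *feasible* if it lies in $\Omega$ and $\Phi$ is finite there. The symbol $x^k\to_\Phi x$ means that $x^k\to x$ and $\Phi(x^k)\to\Phi(x)$.

## 2 Mathematical background

### 2.1 Subdifferential calculus

Let $\Psi(x)$ be finite. The regular subdifferential $\widehat\partial\Psi(x)$ consists of all $v$ with $\Psi(y)\ge\Psi(x)+\langle v,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial\Psi(x)$ consists of the limits of vectors $v^k\in\widehat\partial\Psi(x^k)$ with $x^k\to_\Psi x$. Both sets are empty when $\Psi(x)=\infty$.

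**Proposition 1** ([15, Theorems 9.13, 10.1, 10.49, and Corollary 10.9]). *Let $\Psi$ be proper, l.s.c., and finite at $x$, and let $b:\mathbb R^n\to\mathbb R$ be Lipschitz near $x$.*

*(i) If $x$ is a local minimizer of $\Psi$, then $0\in\widehat\partial\Psi(x)\subset\partial\Psi(x)$.*

*(ii) $\partial(\Psi+b)(x)\subset\partial\Psi(x)+\partial b(x)$.*

*(iii) If $\omega:\mathbb R\to\mathbb R$ is $C^1$ and $\nu=\omega'(b(x))$, then $\partial(\omega\circ b)(x)\subset\partial(\nu b)(x)$.*

*(iv) Near $x$, the map $\partial b$ is nonempty-valued and bounded, and has a closed graph.*

### 2.2 Tame sets and functions

A set is *tame* if it is globally subanalytic, and a map is tame if its graph is. Examples are semialgebraic functions and restrictions of analytic functions to compact boxes. Sets obtained from tame sets by finitely many Boolean operations and real quantifiers are tame. In particular, the limiting subdifferential of a tame function has a tame graph.

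**Proposition 2** (see [7]).

*(i) A tame set in $\mathbb R^N$ has finitely many connected components. If its interior is empty, it is nowhere dense and has dimension at most $N-1$. A tame map on an open set is $C^1$ outside a closed tame set with empty interior.*

*(ii) A set-valued map with a tame graph has a tame selection on its domain.*

*(iii) A tame function $\psi:(0,t_0)\to\mathbb R$ either vanishes for small $t$ or satisfies $\psi(t)=\alpha t^r+o(t^r)$ and $t\psi'(t)=r\alpha t^r+o(t^r)$, with $\alpha\ne0$ and $r\in\mathbb Q$. Hence it has a limit in $[-\infty,\infty]$ as $t\downarrow0$, and for some $C>0$,*

$$|t\psi'(t)|\le C|\psi(t)|\quad\text{for small }t. \tag{1}$$

*(iv) (Łojasiewicz inequality.) Let $\psi_1,\psi_2\ge0$ be continuous tame functions on a compact set, with the same zeros. Then $\psi_1^N\le C\psi_2$ for some integer $N\ge1$ and some $C>0$.*

**Proposition 3** (Projection formula [5, Proposition 4 and Corollary 9]). *Let $\Psi$ be tame, proper, and l.s.c. Its domain has a finite partition into tame $C^1$ manifolds $M$ such that $\Psi|_M$ is $C^1$ and $\langle v,w\rangle=D(\Psi|_M)(x)w$ for all $x\in M$, all $v\in\partial\Psi(x)$, and all $w$ tangent to $M$ at $x$.*

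The next two lemmas are standard in character. We prove them in the form in which they will be used.

**Lemma 1.** *Let $S$ be a tame set of pairs $(a,y)$, with $a$ in a tame set $U$, and let $\tau>0$ and $e\ge0$ be tame functions on $S$. Suppose that $\inf\{(\tau+e)(a,y)\mid (a,y)\in S\}=0$ for each $a\in U$. Then there is a tame map $y(a,t)$, defined for each $a\in U$ and all sufficiently small $t>0$, such that*

$$(a,y(a,t))\in S,\qquad\tau(a,y(a,t))=t,\qquad\lim_{t\downarrow0}e(a,y(a,t))=0.$$

*Proof.* Let $e_0(a,t)\in[0,\infty]$ be the infimum of $e(a,y)$ subject to $(a,y)\in S$ and $\tau(a,y)=t$. For fixed $a$, the tame function $\min\{1,e_0(a,\cdot)\}$ has a limit as $t\downarrow0$, and the hypothesis forces this limit to be zero. Wherever $e_0<1$, use Proposition 2(ii) to select $y$ with $\tau=t$ and $e<e_0+t$. □

A *strip* is a set $U\times(0,t_0)$, where $U\subset\mathbb R^n$ is an open ball and $t_0>0$. Its points are written $(a,t)$.

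**Lemma 2.** *(a) If a strip is partitioned into finitely many tame sets, one of them contains a strip.*

*(b) If $\psi$ is a real-valued tame function on a strip, then on a smaller strip it is $C^1$ and satisfies $\|\nabla_a\psi\|\le C|\psi|$ for some constant $C$.*

*Proof.* By Proposition 2(i) and Baire's theorem, if countably many tame sets cover a ball, one of them contains a ball. We call this the covering argument.

(a) For each $a$, some member of the partition contains $\{a\}\times(0,1/N)$ for some integer $N$. The points $a$ corresponding to a given member and a given $N$ form a tame set, so the covering argument applies.

(b) By (a) and Proposition 2(i), we may assume that $\psi$ is $C^1$. Proposition 2(iii) and the covering argument give a strip on which either $\psi=0$ or $t^r/N\le|\psi|\le Nt^r$, for fixed $r\in\mathbb Q$ and $N$. Only the second case needs attention.

Put $\chi:=t^{-r}\psi$ and fix an index $l$. For each $a$, the derivative $\partial\chi/\partial a_l$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. By the covering argument, on a smaller strip this derivative is bounded, or tends to $+\infty$ for every $a$, or tends to $-\infty$ for every $a$.

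Suppose that it tends to $+\infty$. By (a), it is positive on a smaller strip. Fatou's lemma shows that its integral over a fixed segment parallel to the $a_l$-axis tends to $\infty$ as $t\downarrow0$. This contradicts $|\chi|\le N$. The limit $-\infty$ is excluded in the same way. Treating the indices in turn, we reach a strip on which $\|\nabla_a\psi\|\le C't^r\le C'N|\psi|$. □

## 3 Optimality through multiplier sequences

From now on, $x^*$ is a feasible point. For $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, define

$$G(x,\lambda,\mu):=\partial f(x)+\partial\Phi(x)+\sum_{i=1}^m\partial(\lambda_ih_i)(x)+\sum_{j=1}^p\mu_j\partial g_j(x),$$

$$E(x,\lambda,\mu):=\|c(x)\|+\sum_{i=1}^m|\lambda_ih_i(x)|+\sum_{j=1}^p\mu_j|g_j(x)|.$$

For $\kappa\ge1$, the *growth constant of order $\kappa$* is

$$\gamma_\kappa:=\liminf_{z\to x^*,\ z\in\Omega\setminus\{x^*\}}\frac{F(z)-F(x^*)}{\|z-x^*\|^\kappa}\in[-\infty,\infty],$$

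with $\gamma_\kappa=\infty$ if $x^*$ is isolated in $\Omega$. A local minimizer has $\gamma_1\ge0$. It is *sharp* if $\gamma_1>0$.

### 3.1 Approximate optimality of a given order

**Definition 1.** *A* multiplier sequence *at $x^*$ is a sequence $(x^k,\lambda^k,\mu^k,u^k)$ such that $x^k\to_\Phi x^*$ and, for all $k$,*

$$x^k\ne x^*,\qquad\mu^k\ge0,\qquad\mu^k_j=0\ \text{ for }j\notin I(x^*),\qquad u^k\in G(x^k,\lambda^k,\mu^k).$$

*We write $t_k:=\|x^k-x^*\|$, $d^k:=(x^k-x^*)/t_k$, and $E_k:=E(x^k,\lambda^k,\mu^k)$. Given $q\ge0$, the point $x^*$ satisfies* AKKT($q$) *if some multiplier sequence has $u^k\to0$ and $E_k=o(t_k^q)$.*

The condition in [1, Definition 2] asks for $x^k\to x^*$, $x^k\ne x^*$, $\mu^k\ge0$, $u^k\in G(x^k,\lambda^k,\mu^k)$, and positive $\varepsilon_k\to0$. These must satisfy $\|u^k\|\le\varepsilon_k$, $\|c(x^k)\|_\infty\le\varepsilon_k$, and $\mu_j^k=0$ whenever $g_j(x^k)\le-\varepsilon_k$. It follows from AKKT(0) by taking $\varepsilon_k$ larger than $\|u^k\|$, $E_k$, and all $|g_j(x^k)|$ with $j\in I(x^*)$.

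We start with the classical penalty argument, as in [3] and [6, Proposition 2.5].

**Lemma 3.** *Let a feasible point $z$ be a local minimizer of $F+\theta$ on $\Omega$, where $\theta$ is $C^1$ near $z$. Then there are $y^l\to_\Phi z$ and $v^l\in G(y^l,\lambda^l,\mu^l)$, with $(\lambda^l,\mu^l):=l\,c(y^l)$, such that $v^l\to-\nabla\theta(z)$ and $E(y^l,\lambda^l,\mu^l)\to0$. If $0\notin\widehat\partial(F+\theta)(z)$, then $y^l\ne z$.*

*Proof.* Put $H:=F+\theta+\frac12\|\cdot-z\|^2$. For a small closed ball $B$ centered at $z$, the point $z$ is the unique minimizer of $H$ on $\Omega\cap B$. Let $y^l$ minimize $H+\frac l2\|c\|^2$ on $B$. Then

$$H(y^l)+\tfrac l2\|c(y^l)\|^2\le H(z). \tag{2}$$

Since $H$ is bounded below on $B$, we have $c(y^l)\to0$. Every accumulation point of $\{y^l\}$ thus lies in $\Omega\cap B$ and satisfies $H\le H(z)$, so $y^l\to z$. Lower semicontinuity and (2) now give $H(y^l)\to H(z)$ and $l\|c(y^l)\|^2\to0$. Hence $y^l\to_\Phi z$ and $E(y^l,\lambda^l,\mu^l)=\|c(y^l)\|+l\|c(y^l)\|^2\to0$.

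For large $l$, Proposition 1 yields $v^l:=-\nabla\theta(y^l)-(y^l-z)\in G(y^l,\lambda^l,\mu^l)$. Finally, the terms added to $F+\theta$ are $O(\|x-z\|^2)$, so $y^l=z$ implies $0\in\widehat\partial(F+\theta)(z)$. □

If Lemma 3 is applied at points $z\ne x^*$, the error can be made small while the distance to $x^*$ stays essentially fixed. The next lemma chooses these points.

**Lemma 4.** *(a) If $\kappa\ge1$ and $\gamma_\kappa<\infty$, there is a multiplier sequence with $E_k\le t_k^k$ and*

$$u^k-\langle u^k,d^k\rangle d^k=o(t_k^{\kappa-1}),\qquad\frac{\langle u^k,d^k\rangle}{\kappa t_k^{\kappa-1}}\to\gamma_\kappa.$$

*(b) If $x^*$ is not a local minimizer, there is a multiplier sequence with $u^k\ne0$, $\langle u^k,d^k\rangle/\|u^k\|\to-1$, and $E_k\le(t_k\min\{1,\|u^k\|\})^k$.*

*Proof.* We shall construct feasible points $z^k\to_\Phi x^*$, $z^k\ne x^*$, and functions $\theta_k$ that are $C^1$ away from $x^*$. The point $z^k$ will be a local minimizer of $F+\theta_k$ on $\Omega$, with

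$$-\nabla\theta_k(z^k)=\kappa\|z^k-x^*\|^{\kappa-1}\Big(\sigma_k\frac{z^k-x^*}{\|z^k-x^*\|}+\xi^k\Big),\qquad\xi^k\to0. \tag{3}$$

For (a) we need $\sigma_k\to\gamma_\kappa$. For (b) we need $\sigma_k<0$ and $\xi^k=0$.

This suffices. Indeed, fix $k$ and apply Lemma 3 at $z^k$. As $l\to\infty$, the triple $(y^l,\Phi(y^l),v^l)$ tends to $(z^k,\Phi(z^k),-\nabla\theta_k(z^k))$ and the error $E$ tends to zero. Meanwhile $\|y^l-x^*\|$ has a positive limit, and in case (b) so does $\|v^l\|$. Taking $l=l(k)$ large gives the stated estimates. The multipliers $l\,g_j(y^l)_+$ with $j\notin I(x^*)$ vanish for large $k$.

*Case 1: $\gamma_\kappa$ is finite.* Put $H(x):=F(x)-F(x^*)-\gamma_\kappa\|x-x^*\|^\kappa$. By the definition of $\gamma_\kappa$, there are $w^k\in\Omega\setminus\{x^*\}$ with $s_k:=\|w^k-x^*\|\to0$, and positive $\eta_k\to0$, such that

$$H(w^k)\le\eta_k^2s_k^\kappa,\qquad H\ge-\eta_k^2s_k^\kappa\ \text{ on }\Omega\cap B[x^*,2s_k].$$

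Let $z^k$ minimize $H(x)+s_k^{\kappa-2}\|x-w^k\|^2$ on this compact set. Comparison with $w^k$ gives $|H(z^k)|\le\eta_k^2s_k^\kappa$ and $\|z^k-w^k\|\le\sqrt2\,\eta_ks_k$. Hence $z^k\to_\Phi x^*$ and $\|z^k-x^*\|/s_k\to1$. For large $k$, the point $z^k$ therefore differs from $x^*$ and is interior to the ball. Relation (3) holds with $\sigma_k=\gamma_\kappa$ and

$$\theta_k(x):=-\gamma_\kappa\|x-x^*\|^\kappa+s_k^{\kappa-2}\|x-w^k\|^2.$$

*Case 2: $\gamma_\kappa=-\infty$, or part (b).* There are $w^k\in\Omega$ with $s_k:=\|w^k-x^*\|\to0$, and numbers $K_k>0$, such that $F(w^k)+K_ks_k^\kappa<F(x^*)$. If $\gamma_\kappa=-\infty$, we take $K_k=k$. For (b), we take $\kappa=1$ and $K_k$ small. Choose $M_k$ with $M_ks_k^2>F(x^*)-\min_{B[x^*,2s_k]}F$, and put

$$\theta_k(x):=K_k\|x-x^*\|^\kappa+M_k(\|x-x^*\|-s_k)_+^2.$$

Let $z^k$ minimize $F+\theta_k$ on $\Omega\cap B[x^*,2s_k]$. Comparison with $w^k$ gives $(F+\theta_k)(z^k)<F(x^*)$. Thus $z^k\ne x^*$, and $z^k$ is interior to the ball by the choice of $M_k$. Since $F(z^k)<F(x^*)$ and $F$ is l.s.c., we have $z^k\to_\Phi x^*$. Relation (3) holds with $\xi^k=0$ and $\sigma_k\le-K_k$. □

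**Definition 2.** *The point $x^*$ is* exceptional *if both of the following hold:*

*(E1) for some $\beta>0$, $F(x)\ge F(x^*)+\beta\|x-x^*\|$ for all $x$ near $x^*$, feasible or not;*

*(E2) $h(x)=0$ and $g_j(x)\ge0$ for all $j\in I(x^*)$, whenever $(x,\Phi(x))$ is close enough to $(x^*,\Phi(x^*))$.*

The unconstrained minimizer of $|x|$ is the basic example.

**Theorem 1.** *Let $x^*$ be a local minimizer of* (P).

*(a) If $x^*$ is not exceptional, and in particular if $\partial\Phi(x^*)=\emptyset$, then it satisfies AKKT(0).*

*(b) If $x^*$ is not sharp, then it satisfies AKKT($q$) for every $q\ge0$.*

*Proof.* Part (b) is Lemma 4(a) with $\kappa=1$ and $\gamma_1=0$.

Condition E1 implies $0\in\widehat\partial F(x^*)\subset\partial f(x^*)+\partial\Phi(x^*)$, so it fails when $\partial\Phi(x^*)=\emptyset$. To prove (a), let $\bar\gamma$ be the growth constant of order one for the problem without constraints.

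If $\bar\gamma<0$, then $0\notin\widehat\partial F(x^*)$, and Lemma 3 with $z=x^*$ and $\theta=0$ gives the sequence. If $\bar\gamma=0$, apply Lemma 4(a) to the unconstrained problem and take zero multipliers. Then $u^k\to0$ and $E_k=\|c(x^k)\|\to0$.

If $\bar\gamma>0$, then E1 holds on a closed ball $B$ centered at $x^*$, so E2 fails. There are thus points $z^k\to_\Phi x^*$ in $B$ and a fixed function $b$, among the $\pm h_i$ and the active $g_j$, with $\eta_k:=-b(z^k)>0$. Put

$$\Delta_k:=F(z^k)-F(x^*)>0,\qquad\rho_k:=4\Delta_k/\eta_k^2,$$

and let $x^k$ minimize $F+\frac{\rho_k}2(b+\eta_k)_+^2$ on $B$. This function equals $F(x^*)+\Delta_k$ at $z^k$ and $F(x^*)+2\Delta_k$ at $x^*$. Consequently,

$$x^k\ne x^*,\qquad\beta\|x^k-x^*\|\le F(x^k)-F(x^*)\le\Delta_k\to0,\qquad(b(x^k)+\eta_k)_+<\eta_k.$$

Set $\nu_k:=\rho_k(b(x^k)+\eta_k)_+$. For large $k$, Proposition 1 gives $0\in\partial f(x^k)+\partial\Phi(x^k)+\partial(\nu_kb)(x^k)$. If $\nu_k>0$, then $-\eta_k<b(x^k)<0$. In all cases, $\nu_k|b(x^k)|\le\rho_k\eta_k^2=4\Delta_k\to0$. Hence AKKT(0) holds with $u^k=0$ and at most one nonzero multiplier. □

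### 3.2 The information retained about $f$

Orders below one may say nothing about $f$, even under H1.

**Example 1.** In $\mathbb R^2$, take the single constraint $g(x)=-x_2$, the point $x^*=0$, and

$$\Phi(x)=x_2\|x\|^{-1/2},\qquad\Phi(0)=0.$$

This function is continuous and semialgebraic. For $x\ne0$,

$$\frac{\partial\Phi}{\partial x_1}=-\frac{x_1x_2}{2\|x\|^{5/2}},\qquad\frac{\partial\Phi}{\partial x_2}=\frac1{\|x\|^{1/2}}-\frac{x_2^2}{2\|x\|^{5/2}}\ge\frac1{2\|x\|^{1/2}}.$$

Also $\widehat\partial\Phi(0)=\emptyset$, because $\Phi(0,-s)=-\sqrt s$ for $s>0$. Hence $\partial\Phi(0)=\emptyset$, and H1 holds for every $f\in C^1$. Write $\nabla f(0)=(a_1,a_2)$. Since $\Phi$ vanishes on the $x_1$-axis, local optimality requires $a_1=0$.

Let $s_k\downarrow0$. Take $x^k=(s_k,0)$ if $a_1=0$, and otherwise

$$x^k=\big(-\operatorname{sgn}(a_1)s_k,\ -2|a_1|s_k^{3/2}\big).$$

With $\mu^k:=\partial F/\partial x_2(x^k)\sim s_k^{-1/2}$, we obtain $u^k\to0$ and $E_k/t_k\to2|a_1|$. So $E_k=O(t_k)$, and AKKT($q$) holds for every $q<1$ and every $f\in C^1$.

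When $a_1\ne0$, we even have $0<g(x^k)=o(t_k)$. Moreover, $u^k$ is the gradient at $x^k$ of the penalty function $F+\frac{\rho_k}2g_+^2$, with $\rho_k=\mu^k/g(x^k)\to\infty$. Neither of these additional properties excludes the false limit.

In contrast, suppose that AKKT(1) holds. From $u_2^k\to0$ we get $\mu^k\ge t_k^{-1/2}/3$ for large $k$. Then $\mu^k|x_2^k|=o(t_k)$ gives $x_2^k=o(t_k^{3/2})$, so $\partial\Phi/\partial x_1(x^k)\to0$. Thus AKKT(1) holds exactly when $a_1=0$.

We now show that order one always restricts $\nabla f(x^*)$ under the following assumption.

**(H2)** $\Phi$, $h$, and $g$ are tame.

Suppose for the moment that $f$ is tame too. A *multiplier curve* is a tame map $t\mapsto(x(t),\lambda(t),\mu(t),u(t))$, defined for small $t>0$, that has $\|x(t)-x^*\|=t$ and gives a multiplier sequence along every $t_k\downarrow0$. We write $d(t)$ and $E(t)$ for the associated direction and error, and put $\varphi(t):=F(x(t))-F(x^*)$. Note that $\varphi(t)\to0$.

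If a multiplier sequence satisfies finitely many tame inequalities and makes finitely many tame quantities tend to zero, then some multiplier curve does the same. This is Lemma 1, with $U$ a point, $\tau=\|x-x^*\|$, and $e$ the sum of $|\Phi(x)-\Phi(x^*)|$ and the norms of those quantities.

Next, apply Proposition 3 to each of $f$, $\Phi$, $\pm h_i$, and $g_j$. Let $x(\cdot)$ be a $C^1$ curve that stays in one manifold of each resulting partition. At any point of this curve, every $u\in G(x,\lambda,\mu)$ satisfies

$$\langle u,x'\rangle=(F\circ x)'+\sum_i\lambda_i(h_i\circ x)'+\sum_j\mu_j(g_j\circ x)'. \tag{4}$$

**Lemma 5.** *Assume H2 and that $f$ is tame. Along a multiplier curve, (4) holds for small $t$, and*

$$x'(t)-d(t)\to0,\qquad\langle d(t),x'(t)\rangle=1,\qquad\varphi'(t)=\langle u(t),x'(t)\rangle+O(E(t)/t).$$

*Proof.* For small $t$, the curve $x(t)$ is $C^1$ and stays in one manifold of each partition, so (4) holds. By (1), the two sums in (4) are $O(E(t)/t)$.

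We have $x'=d+td'$, and $\langle d,d'\rangle=0$ because $\|d\|=1$. The bounded tame curve $d$ has a limit $d_0$. Applying (1) to the components of $d-d_0$ gives $td'\to0$. □

The next proof differentiates a family of multiplier curves with respect to the gradient of $f$. Differentiating a tame family of curves in its parameter is the classical "wing" argument of stratification theory; see [13], and [16] for a use of that theory in studying limits of gradients.

**Theorem 2.** *Assume H2. There is a closed tame set $W\subset\mathbb R^n$ of dimension at most $n-1$, depending only on $\Phi,h,g$, and $x^*$, such that for every $f\in C^1$,*

$$x^*\text{ satisfies AKKT(1)}\iff\nabla f(x^*)\in W.$$

*For locally Lipschitz $f$, AKKT(1) implies $\partial f(x^*)\cap W\ne\emptyset$.*

*Proof.* We may assume that $x^*=0$ and $\Phi(0)=0$. Let $W$ be the set of $a\in\mathbb R^n$ for which AKKT(1) holds with $f=\langle a,\cdot\rangle$. It is defined by a formula in tame data, so it is tame. A diagonal argument shows that it is closed.

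Suppose that AKKT(1) holds for a locally Lipschitz $f$. By Proposition 1(iv), the elements of $\partial f(x^k)$ that occur in $u^k$ converge, along a subsequence, to some $a\in\partial f(0)$. Replacing them by $a$ shows that $a\in W$. For $f\in C^1$, the replacement can be reversed. It remains to show that $W$ has empty interior.

Suppose that $W$ contains an open ball $U$. Lemma 1 provides tame maps $x,\lambda,\mu,u$ of $(a,t)$ with the following property. For each $a\in U$, they form a multiplier curve for $f=\langle a,\cdot\rangle$, with $u\to0$ and $E=o(t)$. Put

$$\varphi(a,t):=\langle a,x(a,t)\rangle+\Phi(x(a,t)).$$

By Lemma 5, $\partial\varphi/\partial t\to0$. Hence $\varphi(a,t)=o(t)$ for each $a$.

By Lemma 2(a), there is a strip on which these maps are defined, $x$ is $C^1$, and $x$ stays in one manifold of each partition associated with $\Phi$, $\pm h_i$, and $g_j$. By Lemma 2(b), we may also assume that $\|\nabla_a\psi\|\le C|\psi|$ there whenever $\psi$ is $\varphi$, a component of $x$, or one of the functions $h_i\circ x$ and $g_j\circ x$.

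Write $D_l:=\partial/\partial a_l$. Apply (4) in the variable $a_l$, with $f=0$ and with $u-a$ in place of $u$. Together with the product rule for $\langle a,x\rangle$, this gives

$$D_l\varphi=x_l+\langle u,D_lx\rangle-\sum_i\lambda_iD_l(h_i\circ x)-\sum_j\mu_jD_l(g_j\circ x).$$

For any fixed $a$ in the base of the strip, it follows that

$$|x_l|\le C\big(|\varphi|+t\|u\|+E\big)=o(t),\qquad l=1,\dots,n.$$

This contradicts $\|x(a,t)\|=t$. □

In Example 1, $W=\{0\}\times\mathbb R$, so the dimension bound is attained. The same example shows that $o(t_k)$ cannot be weakened to $O(t_k)$.

**Corollary 1.** *Assume H2, and let $\mathcal C$ be one of the finitely many connected components of $\mathbb R^n\setminus W$. Either $x^*$ is a sharp local minimizer for every $f\in C^1$ with $\nabla f(x^*)\in\mathcal C$, or it is a local minimizer for no such $f$.*

*Proof.* The constant $\gamma_1$ depends on $f$ only through $a=\nabla f(x^*)$. As a function of $a$, it is identically $\infty$, identically $-\infty$, or finite and 1-Lipschitz. By Lemma 4(a), it can vanish only on $W$. Its sign is therefore constant on $\mathcal C$. □

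### 3.3 A necessary and sufficient condition

To draw conclusions about (P) from infeasible points, we must return to $\Omega$ without increasing $\Phi$ too much.

**Lemma 6.** *Assume H2. There are a rational $q_0\ge1$ and $C>0$ such that, whenever $(x,\Phi(x))$ is close enough to $(x^*,\Phi(x^*))$, some feasible $z$ satisfies*

$$\|z-x\|\le C\|c(x)\|^{1/q_0},\qquad\Phi(z)\le\Phi(x)+C\|c(x)\|^{1/q_0}. \tag{5}$$

*Proof.* Let $K$ be the intersection of the epigraph of $\Phi$ with the closed unit ball centered at $(x^*,\Phi(x^*))$, and let $K_0:=K\cap(\Omega\times\mathbb R)$. Both sets are nonempty, compact, and tame. Apply Proposition 2(iv) on $K$ to the functions $\operatorname{dist}((x,\alpha),K_0)$ and $\|c(x)\|$. A point $(z,\alpha)\in K_0$ nearest to $(x,\Phi(x))$ then gives (5), since $\Phi(z)\le\alpha$. □

Fix any such $q_0$; it does not depend on $f$. For instance, $q_0=1/\alpha$ works if $\operatorname{dist}(x,\Omega)=O(\|c(x)\|)$ and $\Phi$ is Hölder continuous near $x^*$ with rational exponent $\alpha\in(0,1]$. Since $f$ is locally Lipschitz, (5) also gives $F(z)\le F(x)+O(\|c(x)\|^{1/q_0})$.

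**Theorem 3.** *Assume H2 and that $f$ is tame, and let $q\ge q_0$. Call a multiplier sequence* accurate *if*

$$u^k\ne0\quad\text{and}\quad E_k=o\big((t_k\min\{1,\|u^k\|\})^q\big). \tag{6}$$

*The following statements are equivalent:*

*(i) $x^*$ is a local minimizer of* (P);

*(ii) every accurate multiplier sequence satisfies $\liminf_k\langle u^k,d^k\rangle/\|u^k\|\ge0$;*

*(iii) no accurate multiplier sequence satisfies $\langle u^k,d^k\rangle/\|u^k\|\to-1$.*

*The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) hold for every $q\ge0$, without any tameness assumption.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 4(b).

Suppose that (ii) fails. Then there are $\varepsilon>0$ and an accurate sequence with $\langle u^k,d^k\rangle\le-\varepsilon\|u^k\|$ for all $k$. This sequence also satisfies (6) with the rational exponent $q_0$. Hence there is a multiplier curve with

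$$u\ne0,\qquad\langle u,d\rangle\le-\varepsilon\|u\|,\qquad E^{1/q_0}=o(t\min\{1,\|u\|\}).$$

As $q_0\ge1$, we have $E/t=o(\|u\|)$. Lemma 5 gives, for small $t$,

$$\varphi'(t)=\langle u,d\rangle+o(\|u\|)\le-\tfrac\varepsilon2\|u(t)\|<0.$$

Since $\varphi(t)\to0$, it follows that $\varphi(t)<0$. By (1), there is then $\delta>0$ with $\varphi(t)\le-\delta t\|u(t)\|$ for small $t$.

Lemma 6 provides feasible points $z(t)$ with $\|z(t)-x(t)\|=o(t)$ and

$$F(z(t))-F(x^*)\le\varphi(t)+o(t\|u(t)\|)<0.$$

Because $z(t)\to x^*$, statement (i) fails. □

Multiplier sequences also determine how fast the objective grows on the feasible set.

**Theorem 4.** *Assume H2 and that $f$ is tame. Let $\kappa\ge1$ be rational and let $q\ge q_0$. Then*

$$\gamma_\kappa=\min\ \liminf_{k\to\infty}\frac{\langle u^k,x^k-x^*\rangle}{\kappa\|x^k-x^*\|^\kappa}, \tag{7}$$

*where the minimum is over all multiplier sequences with*

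$$u^k-\langle u^k,d^k\rangle d^k=o(t_k^{\kappa-1}),\qquad E_k=o(t_k^{\kappa q}), \tag{8}$$

*and equals $\infty$ if there are none. For $\kappa=1$, the formula also holds for every $f\in C^1$, tame or not.*

*Proof.* If $\gamma_\kappa<\infty$, Lemma 4(a) gives a sequence that satisfies (8) and attains the value $\gamma_\kappa$. It remains to show that no sequence gives a smaller value.

Suppose that a sequence satisfying (8) gives a value below $\beta\in\mathbb R$. Then there is a multiplier curve with

$$\langle u,d\rangle\le\kappa\beta t^{\kappa-1},\qquad u-\langle u,d\rangle d=o(t^{\kappa-1}),\qquad E=o(t^{\kappa q_0}).$$

By Lemma 5, $x'$ is bounded and $\langle d,x'\rangle=1$. Thus

$$\varphi'(t)=\langle u,d\rangle+o(t^{\kappa-1})\le\kappa\beta t^{\kappa-1}+o(t^{\kappa-1}).$$

Integration gives $\varphi(t)\le\beta t^\kappa+o(t^\kappa)$. Lemma 6 provides feasible points $z(t)$ with $\|z(t)-x(t)\|=o(t^\kappa)$ and $F(z(t))-F(x^*)\le\beta t^\kappa+o(t^\kappa)$. Since $\|z(t)-x^*\|/t\to1$, we obtain $\gamma_\kappa\le\beta$. This proves (7).

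Finally, let $\kappa=1$ and $f\in C^1$. Replacing $f$ by its linearization at $x^*$ changes $u^k$ by $o(1)$, and changes neither side of (7). □

For the function $|x|$ at the origin, every multiplier sequence has $u^k=d^k$. Theorem 3 therefore certifies optimality, and (7) gives $\gamma_1=1$.

We can now show that the exclusions in Theorem 1 are unavoidable.

**Corollary 2.** *Assume H2 and that $f$ is tame, and let $x^*$ be a local minimizer. Then AKKT(0) holds if and only if $x^*$ is not exceptional. For $q\ge q_0$, AKKT($q$) holds if and only if $x^*$ is not sharp.*

*Proof.* The "if" parts are Theorem 1. If AKKT($q$) holds with $q\ge q_0$, then (7) gives $\gamma_1\le0$.

Suppose that $x^*$ is exceptional and satisfies AKKT(0). There is a multiplier curve with $u(t)\to0$, so the left side of (4) tends to zero. By E2, for small $t$ we have $h\circ x=0$ and $g_j\circ x\ge0$ for $j\in I(x^*)$. The latter functions tend to zero, so their derivatives are eventually nonnegative by Proposition 2(iii).

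By E1, $\varphi(t)\ge\beta t$. Hence $\varphi(t)\sim\alpha t^r$ with $\alpha>0$ and $0<r\le1$, and so $\liminf_{t\downarrow0}\varphi'(t)>0$. The right side of (4) is thus bounded below by a positive constant, a contradiction. □

The exponent $q_0$ in Theorem 3 cannot be lowered in general, and no single exponent serves all semialgebraic problems.

**Example 2.** Let $N\ge3$ be an integer, and take

$$f(x)=-x_1,\qquad\Phi(x)=x_2^{1/3},\qquad h(x)=x_1^N,\qquad g(x)=-x_2.$$

The origin is the unique minimizer, and $\partial\Phi(0)=\emptyset$. The choice $z=(0,(x_2)_+)$ shows that (5) holds with $q_0=N$.

For $s_k\downarrow0$, put $x^k=(s_k,s_k^{3N})$, $\lambda^k=0$, and $\mu^k=s_k^{-2N}/3$. Then $u^k=(-1,0)$, $d^k\to(1,0)$, and $E_k=\frac43s_k^N$. Statement (iii) of Theorem 3 therefore fails for every $q<N$.

**Remark 1.** Tameness cannot be omitted from Theorems 2 and 3. In both of the following examples, $n=1$, $\Phi=0$, $x^*=0$, and the functions are extended by zero at the origin.

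- For $h(x)=e^{-1/x^2}$ and $f(x)=ax$, the multiplier $\lambda=-a/h'(x)$ gives $u=0$ and $|\lambda h(x)|=|a||x|^3/2$. Thus AKKT(1) holds for every $a\in\mathbb R$.
- The locally Lipschitz function $f(x)=x^2(2+\sin(1/x))$ is minimized at zero, but $f'(1/(2\pi k))\to-1$. With no constraints, statement (i) of Theorem 3 holds and (iii) fails.

## 4 Conclusions

The AKKT theorem of [1] holds without differentiability, and it extends to every local minimizer that is not exceptional. Measuring both feasibility and complementarity against $\|x^k-x^*\|$ gives stronger conditions. For tame $\Phi,h,g$, order one is the least order at which AKKT is guaranteed to restrict the gradient of a smooth $f$. When $f$ is also tame, sufficiently accurate multiplier sequences characterize local optimality and determine the growth constants of rational order $\kappa\ge1$. No CQ is needed, and $\partial\Phi(x^*)$ may be empty.

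The characterization involves all accurate sequences, so it is not a stopping test for a single run of an algorithm. Example 1 also shows that approximate stationary points of quadratic penalty subproblems can converge to a point where AKKT(1) fails and a feasible descent direction exists. We have not addressed how to modify such methods to avoid these limits.
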